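# An unconditional exponential quantum memory advantage for persistent homology of sparse point clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardness results in quantum topological data analysis typically rely on a complexity assumption, holes of growing dimension, and a spectral-gap promise. We prove an exponential advantage in memory that needs none of these. Consider an unknown cloud of $n$ points, each described by $O(\log n)$ bits and having boundedly many neighbors at the scales of interest. It is presented as one stream of independent uniform samples. With $\mathrm{polylog}(n)$ qubits and $n^{1+o(1)}$ samples, a quantum algorithm estimates all real persistent Betti numbers at these scales to additive error $n/(\log n)^\theta$, where $\theta=1-10^{-6}$. A classical algorithm that reads at most $n^{1+c}$ samples needs more than $n^c$ bits in the worst case, where $c=10^{-4}$, even to count loops. An analogous separation holds for $n^{o(1)}$ passes over an arbitrarily ordered file. For the persistence of one given loop, under inverse-polylogarithmic gap and overlap promises, $n\,\mathrm{polylog}(n)$ samples suffice quantumly and the same classical bound holds. The advantage is in memory, not in running time.

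---

Persistent homology summarizes a data set by the scales at which its holes appear and disappear. Since the algorithm of Lloyd, Garnerone and Zanardi [2] and its extensions to persistence [3, 4], this part of topological data analysis (TDA) has been a candidate for exponential quantum advantage.

Gyurik, Schmidhuber, King, Dunjko and Hayakawa [1] gave rigorous evidence for such an advantage. Their problem, Harmonic Persistence, asks whether a given hole survives in a larger complex. They showed that it is $\mathsf{BQP}_1$-hard and lies in $\mathsf{BQP}$. Later work removed the vertex weights [5] and proved hardness for normalized variants [6, 7]. Three things separate these results from ordinary TDA.

1. The hard holes have dimension polynomial in the number of points and lie in dense complexes. Applications mostly concern loops in sparse complexes.
2. The algorithms need a spectral gap and a way to prepare initial holes. An analyst has only the data.
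3. Classical hardness is conditional.

The authors of [1] ask whether quantum advantage is possible for sparse complexes, and whether it is possible for topological summaries such as barcodes.

**Contributions.** We answer both questions positively when the resource is the memory needed to process a stream of data points. The lower bounds are unconditional and hold in degree one, for unweighted Vietoris–Rips complexes of Euclidean clouds of dimension $O(\log n)$. Theorem 1 concerns the whole persistence diagram, with an additive error in the number of bars. It assumes no gap, no overlap and no initial hole. Theorem 2 treats a given loop, and Theorem 3 treats repeated passes over a file.

| Task | Spectral promises | Quantum, $\mathrm{polylog}(n)$ qubits | Classical |
|---|---|---|---|
| Diagram, independent samples | none | $n^{1+o(1)}$ samples | $>n^c$ bits or $>n^{1+c}$ samples |
| Given loop, independent samples | gap and overlap $\ge(\log n)^{-3}$ | $n\,\mathrm{polylog}(n)$ samples | $>n^c$ bits or $>n^{1+c}$ samples |
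| Diagram, file in arbitrary order | none | $n^{o(1)}$ passes | passes $\times$ bits $\ge n^{\Omega(1)}$ |

*Table I. Results for sparse clouds of $O(\log n)$-bit points. Diagrams are estimated to within $n/(\log n)^\theta$ bars.*

The main technical step is a memory lower bound for independent samples from a fixed input (Theorem 4). Each part of the input recurs throughout such a stream, so the usual reduction from two-party communication does not apply. We show directly that a small classical memory is sensitive to only a few of the encoded bits, and that these bits can be read off from a record of the computation.

**Organization.** Section I introduces the models and gadgets. Section II states and proves the results on persistence. Section III proves the underlying lower bound. Sections IV and V discuss and conclude. Two gadget proofs are deferred to the appendices.

## I. Preliminaries

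### A. Complexes and persistence

A *cloud* $X$ is a set of $n$ integer vectors in Euclidean space, each described by $b$ bits. The Vietoris–Rips complex $K(r)$ consists of the subsets of diameter at most $r$. We fix a cutoff $r$. The cloud is *$d$-sparse* if each of its points has at most $d$ others within distance $r$. Throughout, $d$ is a constant, and implicit constants may depend on it.

Homology has real coefficients, and oriented simplices are orthonormal. For $r_1\le r_2\le r$, the persistent Betti number $\beta_p(r_1,r_2)$ is the rank of $H_p(K(r_1))\to H_p(K(r_2))$. It counts the bars born by $r_1$ and still alive at $r_2$. These numbers determine the diagram up to the cutoff.

The harmonic space $\mathcal H_1$ is the kernel of $\Delta_1=\partial_1^\top\partial_1+\partial_2\partial_2^\top$. A cycle is a boundary exactly when its projection onto $\mathcal H_1$ vanishes. The *gap* is the least positive eigenvalue of $\Delta_1$.

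### B. Streaming algorithms

The parameters $n,b,d,r$ are known in advance. In the *sample model*, an algorithm receives independent uniform elements of $X$, one at a time, and cannot revisit them. In the *file model*, it makes passes over a list of $X$ in worst-case order. In both models the data are classical.

Algorithms must succeed with probability at least $2/3$. A classical algorithm is charged only for the bits that it retains between points. It may be randomized, nonuniform and computationally unbounded. A quantum algorithm is charged for all of its workspace.

### C. Gadgets

Let $N=4^k$, and let $\mathsf H_{uv}=N^{-1/2}(-1)^{u\cdot v}$ be the Hadamard matrix on $\mathbb F_2^{2k}$. Regard a pair of functions $f,g:\mathbb F_2^{2k}\to\{\pm1\}$ as a string $z$ of $2N$ signs, and put
$$M_z=\big(\mathsf H\,\mathrm{diag}(f)\,\mathsf H\,\mathrm{diag}(g)\big)^2 .$$

For $\omega=\pm1$ we define a distribution $\mathcal D_\omega$ with hidden periods, in the style of Simon's problem [8]. Choose a uniform $k$-dimensional subspace $\Lambda$ and a uniform $\alpha\notin\Lambda$. Choose $f$ and $g$ uniformly subject to
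$$f(u+v)=(-1)^{\alpha\cdot v}f(u)\quad(v\in\Lambda^\perp),$$
$$g(u+v)=g(u)\quad(v\in\Lambda),\qquad g(u+\alpha)=\omega g(u).$$
The coordinates of $z$ fall into *classes*: cosets of $\Lambda^\perp$ for $f$, and cosets of $\Lambda+\langle\alpha\rangle$ for $g$. Given $(\Lambda,\alpha)$, each class carries a fixed sign pattern multiplied by an independent uniform sign.

**Lemma 1.** *Under $\mathcal D_\omega$ we have $M_z=\omega\,\mathrm{Id}$. Every class has at most $2\sqrt N$ elements. A fixed set $J$ of coordinates meets some class twice with probability at most $|J|^2/\sqrt N$.*

*Proof.* The $(u,u')$ entry of $\mathsf H\,\mathrm{diag}(f)\mathsf H$ vanishes unless $u+u'\in\alpha+\Lambda$, and then $g(u)g(u')=\omega$. So the involutions $\mathsf H\,\mathrm{diag}(f)\mathsf H$ and $\mathrm{diag}(g)$ commute up to the sign $\omega$. The subspaces defining the classes are uniform, of dimensions $k$ and $k+1$. Each contains a fixed nonzero vector with probability at most $2/\sqrt N$. A union bound over pairs in $J$ finishes the proof. ∎

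In a *linear circuit*, each gate forms a linear combination of at most two earlier values, with coefficients from a fixed finite set of rationals. Copy gates make the fan-out bounded at constant-factor cost. The next lemma adapts the recent power saving over the fast Fourier transform [9]. It is proved in Appendix A.

**Lemma 2.** *Let $\theta_0=1-2\cdot10^{-6}$. If $k$ is a power of $40$, then for some $L\le k^4$ a linear circuit of size $O(k^{\theta_0}LN)$ applies $\mathsf H$ to $L$ vectors.*

The last gadget turns linear equations into point clouds. It is proved in Appendix B.

**Lemma 3.** *Let $A$ be an $m\times m$ integer matrix with no zero row, whose rows and columns have $\ell_1$-norm $O(1)$. There is an $O(1)$-sparse cloud $X_A$ of $\Theta(m)$ points, with $b=O(\log m)$ and a cutoff $r$ depending only on $m$, that has the following properties.*

*(a) It is the disjoint union of a fixed set and one set for each row. The set of a row is determined by that row and its index. Its size is determined by the multiset of absolute values in the row.*

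*(b) $\beta_1(r,r)-\dim\ker A$ depends only on $m$ and the number of nonzero entries of $A$.*

*(c) If all positive singular values of $A$ are at least $\mu\le1$, then $K(r)$ has gap $\Omega(\mu^2)$.*

*(d) Each column $j$ has a fixed hexagon in $K(r)$, with unit-norm cycle $\sigma_j$. If $\ker A=0$, then $\sigma_j$ is a boundary. If $0\ne w\in\ker A$, then $\|\mathrm{proj}_{\mathcal H_1}\sigma_j\|=\Omega(|w_j|/\|w\|)$.*

## II. Memory complexity of persistence

### A. Problem definitions

**$\varepsilon$-Diagram**

**Input:** Access to a $d$-sparse cloud $X$, and a degree $p$.

**Output:** A step function $\tilde\beta$ with $|\tilde\beta(r_1,r_2)-\beta_p(r_1,r_2)|\le\varepsilon n$ for all $0\le r_1\le r_2\le r$.

Put $\theta=1-10^{-6}$ and $c=10^{-4}$.

**Theorem 1.** *In the sample model:*

*(i) There is a constant $d$ such that, for infinitely many $n$ and $\varepsilon=(\log n)^{-\theta}$, every classical algorithm for $\varepsilon$-Diagram that reads at most $n^{1+c}$ samples uses more than $n^c$ bits. This holds with $p=1$ and $b=O(\log n)$.*

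*(ii) For every constant $d$ and every $\varepsilon\in(0,1)$, a quantum algorithm solves $\varepsilon$-Diagram with $\mathrm{poly}(b,1/\varepsilon)$ qubits and $n\,2^{O(1/\varepsilon)}$ samples.*

*For the parameters in (i), the quantum algorithm uses $\mathrm{polylog}(n)$ qubits and $n^{1+o(1)}$ samples.*

The second problem is Harmonic Persistence [1] in degree one. The smaller complex is a single loop, and in the negative case the hole dies exactly.

**$(\gamma,\delta)$-Loop Persistence**

**Input:** Access to a $d$-sparse cloud $X$, and an explicit loop of constant length in $K(r)$, with unit-norm cycle $\sigma$.

**Promises:** The gap of $K(r)$ is at least $\gamma$. The overlap $\|\mathrm{proj}_{\mathcal H_1}\sigma\|$ is either $0$ or at least $\delta$.

**Output:** Whether $\sigma$ is nonzero in $H_1(K(r))$.

**Theorem 2.** *In the sample model, a quantum algorithm solves Loop Persistence with $\mathrm{poly}(b,\log\frac1{\gamma\delta})$ qubits and $n\,\mathrm{poly}(\frac1{\gamma\delta})$ samples. For some constant $d$, infinitely many $n$, $b=O(\log n)$ and $\gamma=\delta=(\log n)^{-3}$, every classical algorithm that reads at most $n^{1+c}$ samples uses more than $n^c$ bits.*

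**Theorem 3.** *In the file model, a quantum algorithm solves $\varepsilon$-Diagram with $\mathrm{poly}(b,1/\varepsilon)$ qubits and $2^{O(1/\varepsilon)}$ passes. For some constant $d$, infinitely many $n$, $p=1$, $b=O(\log n)$ and $\varepsilon=(\log n)^{-\theta}$, every classical algorithm satisfies passes $\times$ bits $\ge n^{\Omega(1)}$.*

### B. Proof of Theorem 1

**Proposition 1.** *Part (i) of Theorem 1 holds.*

*Proof.* We reduce from the problem Sampled Commutator of Section III. There each sign $z_i$ is the product of $t=2500$ signs, called its *shares*. The algorithm sees uniformly random shares and must find $\omega$, given that $M_z=\omega\,\mathrm{Id}$. By Theorem 4, $N^{1.004}$ samples and $N^{0.0003}$ bits do not suffice.

Let $k$ be a power of $40$, and build a circuit that applies $M_z$ to $L$ vectors. Use Lemma 2 for the four Hadamard matrices. Implement each diagonal matrix by $t$ layers of multiplication by shares.

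Introduce a variable for each value in the circuit and an equation for each gate. Add $LN$ equations identifying the outputs with the inputs, and clear denominators. This gives a square matrix $A$ as in Lemma 3, of order
$$LN\le m=O(k^{\theta_0}LN).$$
Its kernel consists of the computations on $L$-tuples of fixed vectors of $M_z$. So $\dim\ker A$ is $LN$ if $\omega=1$ and $0$ if $\omega=-1$.

The cloud $X_A$ has $n=\Theta(m)$ points. Thus $n/N$ is at most polylogarithmic and $\log n=\Theta(k)$. By Lemma 3(b), $\beta_1(r,r)$ takes one of two known values, which differ by
$$LN=\Omega(n/k^{\theta_0})>2\varepsilon n$$
for large $k$. A solution of $\varepsilon$-Diagram therefore reveals $\omega$.

Every share occurs in exactly $2L$ equations, each of the form $w'=\pm w$, and the other equations are fixed. By Lemma 3(a), every share determines the same number of points, and the remaining points are fixed. Hence one uniformly random share, together with fresh coins, produces one uniformly random point of $X_A$. This costs no memory between samples. For large $k$ we have $n^{1+c}\le N^{1.004}$ and $n^c\le N^{0.0003}$, so Theorem 4 applies. ∎

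The ordinary fast Fourier transform would give hardness only at $\varepsilon=O(1/\log n)$. There the factor $2^{O(1/\varepsilon)}$ in part (ii) is polynomial in $n$, and no separation would follow. This is why Lemma 2 is needed.

**Proposition 2.** *Part (ii) of Theorem 1 holds.*

We first prove two lemmas. A *neighbor query* at a $b$-bit string $v$ reports whether $v\in X$ and, if so, lists the set $B(v)$ of points of $X$ within distance $r$ of $v$. We implement such queries by accumulating small phases, the technique called quantum oracle sketching in [10].

**Lemma 4.** *A quantum algorithm making $Q$ neighbor queries can be simulated, with additional error $0.01$ and $\mathrm{poly}(b,\log Q)$ additional qubits, using $O(nQ^3)$ samples or $O(Q)$ passes.*

*Proof.* Read each point $y$ as an integer. Pack $1,y,\dots,y^{d+1}$ into an $O(b)$-bit integer $\mathrm{code}(y)$, leaving room for carries. By Newton's identities, a set of at most $d+1$ points can be recovered efficiently from the sum of its codes. It therefore suffices to add $\sum_{y\in B(v)}\mathrm{code}(y)$ to a register, modulo a large power of two.

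In the Fourier basis $|w\rangle$ of that register, this operation multiplies $|v,w\rangle$ by
$$\exp\Big(i\sum_{y\in B(v)}\vartheta_w(y)\Big)$$
for efficiently computable angles $\vartheta_w(y)\in[0,2\pi)$. One pass over a file applies this phase point by point.

In the sample model, take $T_0$ fresh samples. For each sample $y$, apply the angle $(n/T_0)\vartheta_w(y)$ to the basis states with $\|v-y\|\le r$. For $v\in X$, the total angle has the correct mean and variance at most $4\pi^2(d+1)n/T_0$. On any fixed state supported on $v\in X$, the expected error in norm is thus $O(\sqrt{n/T_0})$.

The same method, with $\{v\}\cap X$ in place of $B(v)$, tests membership for every string $v$. We test membership first, perform the neighbor step controlled on the result, copy the answer and uncompute. The final error is at most the sum of the errors on the states of the ideal computation. So $T_0=O(nQ^2)$ suffices. Angles need only $O(b+\log Q)$ bits of precision. ∎

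The next lemma replaces the gap promise. It rests on Lück's determinant argument [11], which Elek used to test Betti numbers classically [12].

**Lemma 5.** *Let $A$ be a submatrix of a boundary matrix of $K(r)$, with rows and columns selected by thresholds on the diameter. With $2^{O(1/\varepsilon)}$ neighbor queries and samples, and $\mathrm{poly}(b,1/\varepsilon)$ qubits, one can estimate $\mathrm{rk}\,A$ to within $\varepsilon n/10$ with probability $0.9$.*

*Proof.* The matrix $G=A^\top A$ has order $m\le2^dn$ and norm at most $(d+1)^2$. The product of its positive eigenvalues is, up to sign, a nonzero coefficient of its characteristic polynomial. It is therefore at least $1$. So for $\lambda<1$, the number of eigenvalues in $(0,\lambda]$ is at most
$$\frac{2m\log(d+1)}{\log(1/\lambda)} .$$
Choose $\lambda=2^{-O(1/\varepsilon)}$ to make this at most $\varepsilon n/40$.

Draw a point $v$ and a uniform subset of its $d$ neighbor slots. Keep the result if it describes a simplex whose least vertex is $v$. Every simplex is obtained with probability $1/(2^dn)$. If the simplex is a column of $A$, run phase estimation for $G$ on it with precision $\lambda/3$. Entries of $G$ cost $O(1)$ neighbor queries, so sparse Hamiltonian simulation [13] does this with $\mathrm{poly}(1/\lambda,1/\varepsilon)$ queries and failure probability $\varepsilon/(40\cdot2^d)$.

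A uniformly random column is the maximally mixed state. Hence a trial produces an estimate above $\lambda/2$ with probability $(\mathrm{rk}\,A\pm\varepsilon n/20)/(2^dn)$. Averaging $O(\varepsilon^{-2})$ trials proves the lemma. ∎

*Proof of Proposition 2.* Let $\partial_p^{(i)}$ be the boundary matrix of $K(r)$ restricted to the columns in $K(r_i)$. Let $R$ be $\partial_{p+1}^{(2)}$ with the rows in $K(r_1)$ deleted. The boundaries of $K(r_2)$ that are supported in $K(r_1)$ form a space of dimension $\mathrm{rk}\,\partial^{(2)}_{p+1}-\mathrm{rk}\,R$. Writing $f_p$ for the number of $p$-simplices, we get
$$\beta_p(r_1,r_2)=f_p(K(r_1))-\mathrm{rk}\,\partial_p^{(1)}-\mathrm{rk}\,\partial_{p+1}^{(2)}+\mathrm{rk}\,R.\tag{1}$$
Sampling estimates the first term to within $\varepsilon n/10$, and Lemma 5 does the same for the others.

To cover all scales, sample $O(\varepsilon^{-2})$ uniform simplices, and form a grid from their diameters and $0$. With probability $0.99$, every interval free of grid points contains the diameters of at most $\varepsilon n/20$ simplices. Rounding $r_1$ and $r_2$ down to the grid then changes each term of (1) by at most $\varepsilon n/10$.

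Estimate (1) at all pairs of grid points, taking medians to reduce the failure probability. The resulting step function has error at most $0.8\,\varepsilon n$. Lemma 4 supplies the $2^{O(1/\varepsilon)}$ queries. ∎

### C. Proof of Theorem 2

*Lower bound.* Write $\mathsf H$ as $k$ orthogonal layers, each having four entries $\pm\frac12$ in every row and column. Together with the layers of shares, this gives $M_z=O_{h-1}\cdots O_0$ with $h=\Theta(k)$. Let $A$ be the matrix of the cyclic system
$$2w^{(j+1)}-2O_jw^{(j)}=0,\qquad j\in\mathbb Z_h .$$

Orthogonal changes of basis in the blocks turn every $O_j$ into the identity, except the last, which becomes $\omega\,\mathrm{Id}$. The singular values of $A$ are therefore the numbers $2|1-\zeta|$ with $\zeta^h=\omega$. By Lemma 3(c), the gap is $\Omega(k^{-2})$.

Let $\sigma$ be the hexagon of the first coordinate of $w^{(0)}$. If $\omega=-1$, it is a boundary. If $\omega=1$, starting from the first basis vector gives a solution of norm $\sqrt h$. By Lemma 3(d), the overlap is then $\Omega(k^{-1/2})$.

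Since $n=\Theta(kN)$, both promises hold for large $k$. Samples are simulated as in Proposition 1, and Theorem 4 gives the bound.

*Upper bound.* As in [1], run phase estimation for $\Delta_1$ on $\sigma$ with precision $\gamma/3$ and error probability $\delta^2/100$. Then $O(\delta^{-2})$ repetitions distinguish the two cases. Lemma 4 supplies the $\mathrm{poly}(\frac1{\gamma\delta})$ queries. ∎

### D. Proof of Theorem 3

The upper bound is Proposition 2 with the file version of Lemma 4. A uniform point costs one pass.

For the lower bound we use the lifting theorem of [14, Theorem 1.2], in the following form. Suppose a promise problem on $2N$ bits needs $q$ randomized queries at error $0.4$. Replace each bit by the inner product over $\mathbb F_2$ of two strings of length $\ell=\lceil C\log N\rceil$, one held by Alice and one by Bob, where $C$ is a sufficiently large constant. The resulting problem needs $\Omega((q-O(1))\ell)$ bits of communication at error $1/3$.

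By Lemma 1, every leaf of a depth-$q$ decision tree has, under either $\mathcal D_\omega$, at least $1-q^2/\sqrt N$ times its probability under uniform $z$. So finding $\omega$ takes $\Omega(N^{1/4})$ queries. If $z_i=(-1)^{a_i\cdot a_i'}$, with $a$ held by Alice and $a'$ by Bob, it takes $\Omega(N^{1/4})$ bits of communication.

Add a register $y\in\mathbb F_2^\ell$. Alice knows the permutation $(i,y)\mapsto(i,y+a_i)$, and Bob knows the diagonal matrix with entries $(-1)^{a_i'\cdot y}$. The square of their product is $\mathrm{diag}(z)\otimes\mathrm{Id}$. Repeat the construction of Proposition 1 on $2^\ell L$ vectors, with these four layers in place of the layers of shares.

Now $n=N^{\Theta(1)}$, and the two Betti numbers still differ by $\Omega(n/k^{\theta_0})>2\varepsilon n$. Every equation is known to one of the players, and by Lemma 3(a) so is every point. List Alice's points first. Each pass is then simulated by sending the memory twice. ∎

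## III. The underlying primitive

### A. Problem definition

Fix $t=2500$. A *position* is a pair $a\in[2N]\times[t]$, and *group $i$* is $\{i\}\times[t]$.

**Sampled Commutator**

**Input:** A stream of pairs $(a,x_a)$ at independent uniform positions $a$, for a fixed unknown $x\in\{\pm1\}^{[2N]\times[t]}$.

**Promise:** The signs $z_i=\prod_jx_{ij}$ satisfy $M_z=\omega\,\mathrm{Id}$ for some $\omega=\pm1$.

**Output:** $\omega$.

**Theorem 4.** *For large $N$, no classical algorithm solves Sampled Commutator with at most $N^{1.004}$ samples and $N^{0.0003}$ bits. A quantum algorithm solves it with $O(N)$ samples and $O(\log N)$ qubits.*

### B. Proof of Theorem 4

The quantum algorithm is a Hadamard test of $M_z$. The phase of $z_i$ is $\pi$ times the number of its negative shares. So each of the four diagonal matrices can be implemented from $O(N)$ samples, as in Lemma 4.

For the lower bound, let $\nu_z$ be the uniform distribution on the strings $x$ whose group products are $z$. We show that the algorithm has advantage $o(1)$ when $\omega$ is uniform, $z\sim\mathcal D_\omega$ and $x\sim\nu_z$.

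Write $x_U=\prod_{a\in U}x_a$. We use Bonami's inequality [15]: for independent uniform signs and $q\ge2$,
$$\Big\|\sum_Uc_Ux_U\Big\|_q^2\le\sum_Uq^{|U|}c_U^2.\tag{2}$$

**Blocks.** Put
$$P=\lceil N^{1/25}\rceil,\qquad\eta=P^{-0.9},\qquad\lambda=\sqrt\eta .$$
Cut the stream into $P$ blocks of independent Poisson lengths, chosen so that each position appears in each block independently with probability $\eta$. The expected total length is at least $2NtP^{0.1}$. So the blocks supply enough samples with probability $1-o(1)$. Give the algorithm a step counter. Its memory is then $S\le2N^{0.0003}$ bits.

Summarize a block by a vector $Y$, with $Y_a=x_a$ if $a$ appears and $Y_a=0$ otherwise. Given $Y$, the multiplicities and the order of the samples can be generated from an independent seed. By averaging, fix all seeds and coins. Block $p$ now maps the current memory state and $Y$ deterministically to the next state. Given $x$, the blocks are independent.

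Let $\mu$ be the law of $Y$ for uniform $x$. Under $\mu$, the $Y_a$ are independent, and each is a uniform sign times a Bernoulli variable $\xi_a$ of mean $\eta$. Call $Y$ *incomplete* if no group appears in full. Any $t-1$ shares of a group are uniform under $\nu_z$. So, for every $z$, the law of $Y$ under $\nu_z$ agrees with $\mu$ on incomplete vectors.

**Pieces and transcripts.** Put $s=4S+2\lceil10\ln N\rceil$. Then $s\le P^{0.01}$ for large $N$. For each block and each pair of old and new states, take the set of incomplete $Y$ that cause this transition. We split it by the density-restoring procedure of [16].

While the remaining set $R$ has $\mu(R)\ge e^{-s/2}$, choose a largest set $V$ of positions for which some $v\in\{\pm1\}^V$ satisfies
$$\mu(Y_V=v\mid R)\ge\lambda^{|V|}.$$
Then remove the *piece* $C=\{Y\in R:Y_V=v\}$. Here $Y_V=v$ means agreement at every position of $V$.

Since $\lambda^{|V|}e^{-s/2}\le\mu(C)\le\lambda^{2|V|}$, we have $\lambda^{|V|}\ge e^{-s/2}$. Together with the maximality of $V$, this gives
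$$|V|\le s,\qquad\mu(C)\ge e^{-s},\qquad\mu(\xi_{V'}=1\mid C)\le(2\lambda)^{|V'|}\tag{3}$$
for every $V'$ disjoint from $V$. There are at most $P2^Se^s$ pieces in all.

The *transcript* $\tau=(C_1,\dots,C_P)$ lists the pieces visited, and it determines the answer. It is undefined only if some $Y$ contains a full group or lies in a leftover set. For every $z$, this has probability at most
$$P\big(2N\eta^t+4^Se^{-s/2}\big)=o(1).$$

Given $x$, the probability of $\tau$ is $W_\tau(x)=\prod_p\Pr[Y\in C_p\mid x]$. The law of $Y$ given $x$ has density $\prod_a(1+x_aY_a)$ with respect to $\mu$. Hence
$$\Pr[Y\in C\mid x]=\mu(C)\prod_{a\in V}(1+x_av_a)\cdot\varphi_C(x),\qquad\varphi_C(x)=\sum_{U\cap V=\emptyset}c_Ux_U,\tag{4}$$
where $c_U=\mathbb E_\mu\big[\prod_{a\in U}Y_a\mid C\big]$. We have $c_\emptyset=1$, and $c_U=0$ if $U$ contains a full group. From now on, $U$ ranges over sets disjoint from $V$, and $Y_U$ denotes the product.

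**Lemma 6.** *For every piece and every $\ell\ge1$, we have $\sum_{|U|=\ell}c_U^2\le P^{-\ell/5}$.*

*Proof.* All sums are over $|U|=\ell$, and all norms are taken under $\mu$. By (3) and Hölder's inequality, $\mathbb E[\,|F|\mid C]\le e\|F\|_s$ for every function $F$.

For a set $V'$ of size $j\le\ell$ disjoint from $V$, put
$$w_{V'}=\sum_{U\supseteq V'}c_U^2,\qquad G=\sum_{U\supseteq V'}c_UY_{U\setminus V'} .$$
Applying (2) conditionally on $\xi$ gives $\|G\|_{2s}^2\le(2s)^{\ell-j}w_{V'}$. Since $w_{V'}=\mathbb E[Y_{V'}G\mid C]$, Cauchy–Schwarz and (3) give $w_{V'}^2\le(2\lambda)^j\,e\|G\|_{2s}^2$. Therefore
$$w_{V'}\le e(2\lambda)^j(2s)^{\ell-j}.$$

Now let $\Xi=\sum_Uc_U^2\xi_U$. A set $Z$ of at most $\ell s$ positions has at most $(es)^\ell$ subsets of size at most $\ell$. Using $\eta\le\lambda$, we get
$$\mathbb E[\Xi\mid\xi_Z=1]\le\sum_{V'\subseteq Z\setminus V,\ |V'|\le\ell}\eta^{\ell-|V'|}w_{V'}\le e(2es^2\lambda)^\ell .$$
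For $j<s/2$, the power $\Xi^j$ is a nonnegative combination of such monomials $\xi_Z$. So $\mathbb E\,\Xi^{j+1}\le e(2es^2\lambda)^\ell\,\mathbb E\,\Xi^j$, and hence $\|\Xi\|_{s/2}\le e(2es^2\lambda)^\ell$.

Finally, put $F=\sum_Uc_UY_U$ and apply (2) conditionally once more:
$$\sum_Uc_U^2=\mathbb E[F\mid C]\le e\|F\|_s\le e\,s^{\ell/2}\|\Xi\|_{s/2}^{1/2}\le(110\,s^3\lambda)^{\ell/2}.$$
For large $N$ we have $110\,s^3\lambda\le P^{-0.4}$. ∎

Bonami's inequality also survives the parity constraints.

**Lemma 7.** *If $h_U=0$ whenever $U$ contains a full group, then for every $z$ and $q\ge2$,*
$$\Big\|\sum_Uh_Ux_U\Big\|_{L^q(\nu_z)}^2\le\sum_U(4q)^{|U|}h_U^2 .$$

*Proof.* Delete one uniformly random position from each group. Under $\nu_z$, the remaining signs are independent and uniform. Since $1-u/t\ge2^{-u}$ for $0\le u\le t-1$, each relevant $U$ avoids the deleted positions with probability $\pi_U\ge2^{-|U|}$. The polynomial is the average, over the deletions, of $\sum_{U\text{ surviving}}h_Ux_U/\pi_U$. Apply (2) and the triangle inequality. ∎

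**Heavy groups.** Put $q=4s$. For a piece $C$ and a nonempty subset $B$ of group $i$, let $\mathrm{Inf}(C,B)$ be the sum of $(4q)^{|U|}c_U^2$ over the sets $U$ that meet group $i$ exactly in $B$. Since $4q\le P^{0.02}$, Lemma 6 gives
$$\mathrm{Inf}(C,B)\le2P^{-0.18|B|},\qquad\sum_B\mathrm{Inf}(C,B)\le\sum_{\ell\ge1}\ell P^{-0.18\ell}\le1,\tag{5}$$
where the sum runs over the nonempty subsets of all groups.

Call group $i$ *heavy* for $C$ if it meets $V$ or contains some $B$ with $\mathrm{Inf}(C,B)>P^{-4}$. Let $J(\tau)$ be the set of groups that are heavy for some piece of $\tau$. By (3) and (5),
$$|J(\tau)|\le P(s+P^4)\le2P^5.\tag{6}$$
This set depends on the transcript alone. Write $\overline W_\tau(z)=\mathbb E_{x\sim\nu_z}W_\tau(x)$, and let $z^i$ be $z$ with coordinate $i$ flipped.

**Lemma 8.** *For every $z$ and $i$,*
$$\sum_{\tau:\ i\notin J(\tau)}\big|\overline W_\tau(z)-\overline W_\tau(z^i)\big|\le N^{-3}.$$

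*Proof.* Expand $\varphi_C=\varphi_{C,\emptyset}+\sum_{B\ne\emptyset}x_B\varphi_{C,B}$ in the shares of group $i$. The coefficients depend only on the other groups, which have the same law under $\nu_z$ and $\nu_{z^i}$.

Suppose $i$ is not heavy for $C$. Taking the geometric mean of the two bounds on $\mathrm{Inf}(C,B)$ and applying Lemma 7, we get
$$\|\varphi_{C,B}\|_q\le\big(P^{-4}\cdot2P^{-0.18|B|}\big)^{1/4},\qquad\|\varphi_{C,\emptyset}-1\|_q\le\big(2P^{-0.18}\big)^{1/2}.$$
A random variable exceeds $e$ times its $q$-norm with probability at most $e^{-q}$. Put $\rho=P^{-1/25}$. Outside an event of probability $P2^Se^s2^te^{-4s}\le N^{-20}$, all pieces for which $i$ is not heavy satisfy
$$\varphi_{C,\emptyset}\ge\tfrac12,\qquad|\varphi_{C,B}|\le\rho^{|B|}/P.$$

Fix the other groups outside this event, and let $i\notin J(\tau)$. By (4), as a function of group $i$,
$$W_\tau=w\prod_{p=1}^P\Big(1+\sum_{B\ne\emptyset}a_{p,B}\,x_B\Big),\qquad w\ge0,\quad|a_{p,B}|\le2\rho^{|B|}/P.$$

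Expand the product. If $\rho$ is replaced by the larger number $\rho_0=1/(8t)$, the bounds on the terms other than $1$ sum to at most
$$\Big(1+\frac{2((1+\rho_0)^t-1)}P\Big)^P-1\le e^{2(e^{1/8}-1)}-1<\tfrac12 .$$
So the constant Fourier coefficient satisfies $\widehat W_\tau(\emptyset)\ge w/2$. A term contributes to the coefficient of the full group only if its sets $B$ have total size at least $t$. Hence
$$|\widehat W_\tau(\mathrm{full})|\le\tfrac w2(\rho/\rho_0)^t\le(8t\rho)^t\,\widehat W_\tau(\emptyset).$$

The averages of $W_\tau$ over the two parities of the group differ by $2|\widehat W_\tau(\mathrm{full})|$, and $\sum_\tau\widehat W_\tau(\emptyset)\le1$. The sum in the lemma is therefore at most $2(8t\rho)^t+2N^{-20}$. This is $O(N^{-4})$, because $\rho\le N^{-1/625}$ and $t=2500$. ∎

**Hiding the periods.** Fix $\omega$, $\Lambda$ and $\alpha$. Call $\tau$ *safe* if $J(\tau)$ meets each class at most once. Let $\pi_j$ be the distribution in which the first $j$ coordinates of $z$ follow $\mathcal D_\omega$ given $(\Lambda,\alpha)$, and the others are independent and uniform.

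If $j$ is the first coordinate of its class, then $\pi_j=\pi_{j-1}$. Otherwise, let $E$ be the set of earlier coordinates in its class. We obtain $\pi_{j-1}$ from $\pi_j$ by flipping coordinate $j$ with probability $\frac12$. Also, $\pi_j$ is invariant under flipping all of $E\cup\{j\}$. So
$$\mathbb E_{\pi_j}\overline W_\tau-\mathbb E_{\pi_{j-1}}\overline W_\tau=\tfrac12\mathbb E_{\pi_j}\big[\overline W_\tau(z)-\overline W_\tau(z^j)\big]=\tfrac12\mathbb E_{\pi_j}\big[\overline W_\tau(z)-\overline W_\tau(z^E)\big].$$

For transcripts with $j\notin J(\tau)$, apply Lemma 8 to the middle expression. A safe transcript with $j\in J(\tau)$ has $E\cap J(\tau)=\emptyset$. For these, apply Lemma 8 to the last expression, flipping the elements of $E$ one at a time. Summing over $j$ gives
$$\sum_{\tau\text{ safe}}\big|\mathbb E_{\pi_{2N}}\overline W_\tau-\mathbb E_{\pi_0}\overline W_\tau\big|\le2N\cdot2\sqrt N\cdot N^{-3}=o(1).$$

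The uniform distribution $\pi_0$ does not depend on $(\Lambda,\alpha)$. By Lemma 1 and (6), each fixed transcript is safe with probability at least $1-4P^{10}/\sqrt N=1-o(1)$. Now average over $(\Lambda,\alpha)$. Each answer has probability under $\mathcal D_\omega$ at least its probability under $\pi_0$, minus $o(1)$. This holds for both answers and both values of $\omega$. The algorithm therefore succeeds with probability $\frac12+o(1)$, which proves Theorem 4. ∎

## IV. Discussion

### A. On the problem definitions

The authors of [1] identify two ways in which harmonic methods can misjudge persistence: tiny positive eigenvalues, and holes that survive with tiny overlap. Neither obstructs Theorem 1. Formula (1) involves no overlaps, and integrality limits the number of tiny eigenvalues on every sparse input. The price is that bars are counted in bulk, so an individual long bar may be missed. Theorem 2 follows an individual loop, but it keeps the promises.

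The lower bounds are worst-case and asymptotic, with small exponents and large constants. They do not establish an advantage at practical sizes. The sample model also assumes exactly uniform sampling from a set of known size.

### B. Related works

Exponential quantum memory advantages are known for Max-DiCut [17] and for multi-pass entropy estimation [18]. The closest work is that of Zhao et al. [10], which treats linear systems, classification and dimension reduction from samples, and whose phase technique we use. To our understanding, its lower bounds use sources that are correlated in time. Theorem 4 concerns a fixed source with independent samples, which is the random-query model of Raz and Zhan [19].

Lemma 6 is a level inequality of the kind given by global hypercontractivity [20]. Its short proof uses the moment argument of Janson, Oleszkiewicz and Ruciński [21]. Fei, Minzer and Wang combined such inequalities with decompositions of protocols to prove streaming bounds for Max-Cut [22]. Encoding linear equations in two-dimensional complexes is standard, and a quantitative treatment appears in [23].

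### C. Future work

Can the classical bound be raised to $n^{1-o(1)}$ bits, so that essentially the whole cloud must be stored? Can a separation without spectral promises be obtained with $n\,\mathrm{polylog}(n)$ samples? It would also be useful to allow nonuniform and noisy samples, and to understand finite-field coefficients, for which the determinant argument is unavailable.

## V. Conclusion

For sparse clouds of $O(\log n)$-bit points, polylogarithmically many qubits suffice to estimate the persistence diagram to within $n/(\log n)^\theta$ bars from one stream of $n^{1+o(1)}$ uniform samples. With that many samples, a classical machine needs polynomially many bits in the worst case, even for loops. This separation uses no complexity assumption, spectral gap or guiding state.

## Appendix A: Proof of Lemma 2

The construction adapts the network of [9] to real matrices. The use of triples, and of scratch vectors that themselves carry data, comes from that work. We claim no novelty for the lemma.

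On pairs $(u,v)\in\mathbb F_2^k\times\mathbb F_2^k$, put $\mathsf Q_k=\mathsf H\,\mathrm{diag}((-1)^{u\cdot v})\,\mathsf H$. Its entries are $2^{-k}(-1)^{(u+u')\cdot(v+v')}$. So it differs from $\mathsf H$ by signed permutations, and it suffices to compute $\mathsf Q_k$.

Up to reordering coordinates, $\mathsf Q_{40k}=\mathsf Q_k^{\otimes40}$. We call the tensor factors *slots*. A *call* applies $\mathsf Q_k$ to one slot of one vector.

**Operators on 20 slots.** Let $u,v\in\mathbb F_2^{20\times k}$, with one row for each slot. For $B\in\mathbb F_2^{20\times20}$, put
$$Z_B=\mathsf H\,\mathrm{diag}\big((-1)^{\mathrm{tr}(u^\top Bv)}\big)\,\mathsf H ,$$
where $\mathsf H$ now acts on all 20 slots. Then $Z_BZ_{B'}=Z_{B+B'}$. For the identity matrix $\mathbb 1$, the operator $Z_{\mathbb 1}$ applies $\mathsf Q_k$ to all 20 slots.

Invertible linear changes of $u$ and $v$ are coordinate permutations, and they remain so after conjugation by $\mathsf H$. Hence $Z_B$ costs $\mathrm{rk}\,B$ calls.

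Let $I,J$ range over the $1140$ triples in $\{1,\dots,20\}$. Over $\mathbb F_2$, the matrix $\Pi_J=1_J1_J^\top$ is an idempotent of rank one, so $\mathbb 1+\Pi_J$ has rank $19$. If $|I\cap J|$ is even, then $\Pi_I\Pi_J=\Pi_J\Pi_I=0$, so $\mathbb 1+\Pi_I+\Pi_J$ has rank $18$. There are $1140\cdot731$ such ordered *even pairs*.

Over $\mathbb Q$, put $F_{Ii}=\frac12 1[i\in I]-\frac16$ and $G_{iJ}=1[i\in J]$. Then $(FG)_{IJ}=(|I\cap J|-1)/2$. So $E=\mathrm{Id}-FG$ is supported on even pairs.

**One stage.** Take vectors $x_J,y_J$ for each triple, a vector $s_{IJ}$ for each even pair, and a sign $\kappa$. Compute
$$\begin{aligned}
x'_J&=Z_{\mathbb 1+\Pi_J}x_J,\\
w_{IJ}&=Z_{\mathbb 1+\Pi_I+\Pi_J}\big(Z_{\Pi_J}s_{IJ}+x_J\big),\\
s'_{IJ}&=Z_{\Pi_I}w_{IJ}-x'_J,\\
c_i&=Z_{\mathbb 1}\sum_JG_{iJ}x'_J,\\
y'_I&=Z_{\mathbb 1+\Pi_I}\Big(y_I+\kappa\sum_iF_{Ii}c_i-\kappa\sum_JE_{IJ}s_{IJ}\Big)+\kappa\sum_JE_{IJ}w_{IJ}.
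\end{aligned}$$
We have $w_{IJ}=Z_{\mathbb 1+\Pi_I}s_{IJ}+Z_{\Pi_I}x'_J$. Since $E+FG=\mathrm{Id}$, it follows that
$$s'_{IJ}=Z_{\mathbb 1}s_{IJ},\qquad y'_I=Z_{\mathbb 1+\Pi_I}\big(y_I+\kappa Z_{\Pi_I}x_I\big).$$
The cost is $38$ calls per triple, $20$ per even pair, and $400$ for the vectors $c_i$.

Each $\Pi_J$ is similar to the projection onto the first coordinate, and similarity fixes $\mathbb 1$. Permute the coordinates of $x_J$ and $y_J$ accordingly before and after the stage. Writing $Z$ for $\mathsf Q_k$ on the first slot, the stage then performs $(x,y)\mapsto(x,\,y+\kappa Zx)$. It also applies $\mathsf Q_k$ to the other 19 slots of both vectors.

**Two stages.** Now give every vector 40 slots. Run one stage with $\kappa=1$ on slots $1,\dots,20$. Run a second with $\kappa=-1$ and the roles of $x$ and $y$ exchanged. In the second stage, use slots $1,21,\dots,39$ of $x$ and $y$, and slots $21,\dots,40$ of the vectors $s$.

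Since $Z^2=\mathrm{Id}$, the effect on slot 1 is $(x,y)\mapsto(-Zy,\ y+Zx)$. One more call adds $Z$ times the first vector to the second, giving $(-Zy,\ Zx)$. Two further calls treat slot 40.

After a swap and a sign change, $\mathsf Q_{40k}$ has been applied to all
$$W=2\cdot1140+1140\cdot731=835620$$
vectors. Each triple used $79$ calls rather than $80$. The total is $40W-1140+800=40W-340$ calls, plus $O(1)$ gates per coordinate.

**Recursion.** Let $g_j$ be the number of gates per coordinate used to apply $\mathsf Q_{40^j}$ to $W^j$ vectors. Running $W^j$ copies of the network in parallel gives
$$g_{j+1}\le(40-340/W)\,g_j+O(1),\qquad g_0=O(1).$$
Since $\log_{40}(40-340/W)<\theta_0$ and $W<40^4$, the lemma follows. ∎

## Appendix B: Proof of Lemma 3

**The complex.** Let $\Gamma$ be the row–column incidence graph of $A$, together with a fixed connected bounded-degree expander on the column vertices. At each column vertex, attach an oriented loop of three new edges.

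Each row $e$ defines a closed walk $v_0,\dots,v_{\ell-1}$ based at its vertex. For each nonzero entry $A_{ej}$, the walk steps to column $j$, winds $A_{ej}$ times around its loop, and steps back. Attach a disc along this walk, using new vertices $u_0,\dots,u_{\ell-1},o$ and the triangles
$$\{v_i,v_{i+1},u_i\},\qquad\{v_{i+1},u_i,u_{i+1}\},\qquad\{u_i,u_{i+1},o\}\qquad(i\in\mathbb Z_\ell).$$
Consecutive $v_i$ are distinct, so the interior of the disc is embedded. The result is a bounded-degree simplicial complex $K$ with $\Theta(m)$ simplices.

The boundary of disc $e$ is $\sum_jA_{ej}\,\mathrm{loop}_j$. Therefore
$$H_1(K)=H_1(\Gamma)\oplus\big(\mathbb R^m/\mathrm{rowspace}(A)\big).$$

**The points.** Label the vertices of $K$ from a fixed set of size $O(m)$, with separate labels reserved for each disc. Take orthonormal vectors $\mathbf e_\sigma,\mathbf e_{\sigma,1},\dots,\mathbf e_{\sigma,6}$ for every set $\sigma$ of at most three labels. To a simplex $\sigma$ with $a$ nonempty proper faces, assign the point
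$$10\,\mathbf e_\sigma+\sum_{\emptyset\ne\tau\subsetneq\sigma}\mathbf e_\tau+\sum_{j=1}^{6-a}\mathbf e_{\sigma,j}.$$
Every point has squared norm $106$. Two points have inner product at least $10$ if one simplex contains the other, and at most $3$ otherwise. Their squared distance is accordingly at most $192$ or at least $206$.

Replace the $\mathrm{poly}(m)$ orthonormal vectors by fixed vectors in $\{\pm1\}^D$ whose pairwise inner products are at most $D/1000$ in absolute value. Random vectors have this property for some $D=O(\log m)$. A difference of two points has coefficients of total absolute value at most $32$. So squared distances are multiplied by $D$, up to an error below $2D$.

Take $r^2=200D$. Then $K(r)$ is the barycentric subdivision of $K$, and all coordinates are integers of absolute value at most $16$.

Assign to each row its incidence edges and the simplices in the interior of its disc. This proves (a). The formula for $H_1(K)$ proves (b). It also proves the first claim of (d), where the hexagons are the subdivided loops.

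**The gap.** The positive eigenvalues of $\Delta_1$ are the squares of the positive singular values of $\partial_1$ and $\partial_2$. The graph of $K(r)$ has bounded degree and contains a once-subdivided expander, and every vertex is within bounded distance of that expander. So the graph is itself an expander, and the positive singular values of $\partial_1$ are $\Omega(1)$.

Now let $\psi$ be a 2-chain. Each interior edge of a disc lies in exactly two triangles, and each disc has bounded size. So $\psi$ is within $O(\|\partial\psi\|)$ of a combination $\sum_ey_e[\mathrm{disc}_e]$. The boundary of this combination has norm $\sqrt6\,\|A^\top y\|$, which gives $\|A^\top y\|=O(\|\partial\psi\|)$.

Hence $y$ is within $O(\|\partial\psi\|/\mu)$ of $\ker A^\top$, and $\psi$ is within $O(\|\partial\psi\|/\mu)$ of a cycle. This proves (c).

**The overlap.** Given $w\in\ker A$, define a cochain that equals $w_j$ on one edge of hexagon $j$, and zero on all other edges outside the interiors of the discs. Its sum around the boundary of each disc is zero. On that boundary circle it is therefore the coboundary of a function that vanishes at the base point. Extend the function by zero to the interior of the disc, and take its coboundary.

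This produces a cocycle $\chi$ with $\|\chi\|=O(\|w\|)$ and $\langle\chi,\sigma_j\rangle=w_j/\sqrt6$. Cocycles are orthogonal to boundaries, so
$$|w_j|/\sqrt6=|\langle\chi,\mathrm{proj}_{\mathcal H_1}\sigma_j\rangle|\le\|\chi\|\,\|\mathrm{proj}_{\mathcal H_1}\sigma_j\| .$$
This completes (d). ∎
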